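\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,amsfonts,bbm}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Distance to the image of a distance matrix]{How Far Is the Constant Vector from the Image of a Graph Distance Matrix?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $D$ be the distance matrix of a connected graph on $n\geq 2$ vertices. The system $Dx=\one$ need not have a solution, and we ask how badly it can fail. We prove that the largest possible Euclidean distance from $\one$ to the image of $D$, divided by $\sqrt n$, is $1/3-\sqrt{8/(27n)}+O(n^{-3/4})$, and that for large $n$ every extremal graph has diameter $4$. For graphs of diameter at most $2$ and at most $3$, the maximum tends to $3-2\sqrt2$ and $3/13$, respectively. Among graphs of diameter $2$ of all sizes, the unique worst one is $K_{1,1,1,4}$. Finally, the projection of $\one$ onto the image can have an entry equal to $-\sqrt n/6+O(1)$, and the constant $1/6$ is optimal. This answers a question of Steinerberger in the negative.
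\end{abstract}

\maketitle

\section{Introduction}

Let $G=(V,E)$ be a connected simple graph on $n\geq 2$ vertices, let $D=(d(u,v))_{u,v\in V}$ be its distance matrix, and let $\one$ be the all-ones vector. Steinerberger~\cite{stein} defined a curvature on $G$ by solving $Dx=n\one$, and found that this system is solvable for nearly every graph he tested. Graphs with $\one\notin\im D$ are now called \emph{distance exceptional}. Dudarov, Feinberg, Guo, Goh, Ottolini, Stepin, Tripathi and Zhang~\cite{dud} showed that they exist for every $n\geq7$, the smallest being the complete multipartite graphs $K_{1,1,1,4}$ and $K_{1,1,1,1,3}$. Chen and Tsui~\cite{chen} built further examples by gluing. Robertson, Southerland and Surya~\cite{rss} showed that every graph is an induced subgraph of an exceptional one.

These results treat solvability as a yes-or-no property. Our starting point is a second theme of~\cite{dud}, the Perron--Frobenius eigenvector of $D$. This vector always lies in $\im D$, and Steinerberger~\cite{stein1} proved that the cosine of its angle with $\one$ is at least $1/\sqrt2$. It is shown in~\cite{dud} that this constant is sharp for graphs, and that it can be raised to $2\sqrt2/3$ in diameter $2$. So $\one$ is never very far from $\im D$. However, the comet graphs which show sharpness are not exceptional at all. This suggests the following question.

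\begin{quote}
How far from $\im D$ can $\one$ be, and which graphs are the most exceptional?
\end{quote}

We have not found this extremal problem in the literature. The closest earlier work is \cite[\S2.5]{stein}, where the curvature of an exceptional graph is defined through the Moore--Penrose inverse $D^\dagger$. In every example computed there, all entries of $DD^\dagger\one$ lie in $[0.7,1.3]$, and Steinerberger asks whether they always lie in $[c,1/c]$ for some absolute constant $c>0$. We will see that $DD^\dagger\one$ is always close to $\one$ in mean square, but that single entries can be large and negative.

\section{Main Results}

\subsection{The most exceptional graphs}
Throughout, $\|\cdot\|$ is the Euclidean norm.

\begin{definition}
The \emph{defect} of $G$ is
\[\delta(G)=\frac1{\sqrt n}\min_{y\in\mathbb R^n}\|Dy-\one\|.\]
\end{definition}

Thus $\delta(G)$ is the sine of the angle between $\one$ and $\im D$, and it is positive exactly when $G$ is exceptional. The eigenvector bounds above give $\delta(G)\leq1/\sqrt2$ in general and $\delta(G)\leq1/3$ in diameter $2$.

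\begin{theorem}\label{thm:main}
Every connected graph on $n\geq2$ vertices has $\delta(G)<1/3$. The maximum over connected graphs on $n$ vertices satisfies
\[\max_G\delta(G)=\frac13-\sqrt{\frac{8}{27n}}+O(n^{-3/4}).\]
For all sufficiently large $n$, every graph attaining the maximum has diameter $4$.
\end{theorem}

The inequality $\delta(G)<1/3$ is a short consequence of the triangle inequality. The work lies in approaching $1/3$, which requires an exact kernel vector, and in the second term. Our examples have a dense core holding about two thirds of the vertices, and about $\sqrt{2n/3}$ clusters at mutual distance $4$. Each cluster is tied to the core by two connecting vertices. Having few clusters lowers the defect, and so does having many connectors. The second term is the optimal compromise.

\subsection{Small diameter}
Let $\delta_\Delta(n)$ be the largest defect of a graph on $n$ vertices with diameter at most $\Delta$.

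\begin{theorem}\label{thm:diam}
For each fixed $\Delta\geq2$,
\[\lim_{n\to\infty}\delta_\Delta(n)=
\begin{cases}
3-2\sqrt2=0.1715\ldots&\text{if }\Delta=2,\\
3/13=0.2307\ldots&\text{if }\Delta=3,\\
1/3&\text{if }\Delta\geq4.
\end{cases}\]
\end{theorem}

In diameter $2$, small graphs can exceed the limit. The record belongs to one of the two smallest exceptional graphs.

\begin{theorem}\label{thm:seven}
If $G$ has diameter at most $2$, then $\delta(G)\leq1/\sqrt{28}=0.1889\ldots$, with equality if and only if $G=K_{1,1,1,4}$.
\end{theorem}

The examples behind Theorems~\ref{thm:main} and~\ref{thm:diam} are dense, and we leave the sparse case open.

\begin{quote}
\textbf{Problem.} Does $\delta(G)\to0$ as $n\to\infty$ for planar graphs, or for graphs of bounded degree?
\end{quote}

\subsection{The least-squares solution entry by entry}
The vector $DD^\dagger\one$ is the orthogonal projection of $\one$ onto $\im D$. The next result shows that the constant $c$ in Steinerberger's question does not exist, and it determines how large the deviation can be.

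\begin{theorem}\label{thm:entry}
Every connected graph on $n\geq2$ vertices satisfies
\[\|DD^\dagger\one-\one\|_\infty\leq\frac{\sqrt n+1}{6}.\]
For infinitely many $n$ there is a graph on $n$ vertices for which $DD^\dagger\one$ has an entry equal to $-\sqrt n/6+O(1)$. A negative entry already occurs for $n=72$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}

We begin with notation used in all the proofs. Let $\Pi$ be the orthogonal projection onto $\ker D=(\im D)^\perp$, and let $r=\Pi\one=\one-DD^\dagger\one$. Writing $\delta=\delta(G)$, we have
\begin{equation}\label{eq:dual}
\inner r\one=\|r\|^2=\delta^2n,\qquad
\delta\geq\frac{\inner x\one}{\sqrt n\,\|x\|}\quad\text{for }0\neq x\in\ker D.
\end{equation}
We use the Motzkin--Straus theorem~\cite{ms}: if a graph with adjacency matrix $A$ has clique number $\omega$ and $\mu$ is a nonnegative vector, then $\inner\mu{A\mu}\leq(1-1/\omega)\|\mu\|_1^2$. We also use that an $h$-regular graph on $N$ vertices exists whenever $0\leq h<N$ and $hN$ is even.

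The first lemma averages the triangle inequality, in the spirit of~\cite{stein1}.

\begin{lemma}\label{lem:kernel}
Suppose $\delta>0$, and let $x$ be a positive multiple of $r$. Write $x=x^+-x^-$ for its decomposition into positive and negative parts, and put $a=\|x^+\|_1$ and $b=\|x^-\|_1$. Then
\[\inner{x^+}{Dx^+}=\inner{x^+}{Dx^-}=\inner{x^-}{Dx^-}=:W,\]
and we have $b<a<2b$ and $\delta\leq(a-b)/(a+b)$. In particular $\delta<1/3$.
\end{lemma}

\begin{proof}
We have $Dx^+=Dx^-$, which gives the identities. Also $a-b=\inner x\one>0$, so $Dx^+\neq0$. Hence $x^-\neq0$ and $W>0$. Multiply $d(q,q')\leq d(q,p)+d(p,q')$ by $x_p^+x_q^-x_{q'}^-$ and sum over $p,q,q'$. The terms with $q=q'$ give strict inequality, so $aW<2bW$. Finally, $\delta=\inner x\one/(\sqrt n\|x\|)$ and $\sqrt n\|x\|\geq a+b$.
\end{proof}

Our lower bounds come from disjoint sets $P,Q\subset V$. Call a vertex $v$ \emph{balanced} if $\sum_{p\in P}d(v,p)=\sum_{q\in Q}d(v,q)$. If all vertices are balanced, then $\one_P-\one_Q\in\ker D$, and \eqref{eq:dual} gives
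\begin{equation}\label{eq:balanced}
\delta\geq\frac{|P|-|Q|}{\sqrt{n(|P|+|Q|)}}.
\end{equation}

\begin{proposition}\label{prop:lower}
For every large $n$ there is a graph of diameter $4$ on $n$ vertices with $\delta\geq1/3-\sqrt{8/(27n)}-O(1/n)$.
\end{proposition}

\begin{proof}
Let $m=\lceil\sqrt{2n/3}\,\rceil$ and write
\[n+2-2m=(3m-1)s+3h+e,\qquad 0\leq h<m,\quad 0\leq e\leq2,\]
with integers $s,h,e$. Then $s=\sqrt{n/6}+O(1)$. Put $M=ms+h$ and $N=2M-s-2$. The graph has three parts.
\begin{enumerate}
\item The set $Q$ is a disjoint union of clusters $Q_1,\dots,Q_m$. Of these, $h$ are independent sets of size $s+1$, and the others are cycles of length $s$. So $|Q|=M$.
\item The set $P$ has $N$ vertices and induces the complement of an $(s+3)$-regular graph. This is possible because $N\equiv s\pmod 2$.
\item For each $i$ there are two \emph{connectors}. Each is adjacent to all of $Q_i$ and to exactly $c_i=M-2s-4+2|Q_i|$ vertices of $P$, and every vertex of $P$ is adjacent to at least one of the two. This is possible because $N/2\leq c_i\leq N$ for large $n$.
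\end{enumerate}
We add $e$ further connectors, each with the same neighbors as an existing one. There are now $N+M+2m+e=n$ vertices.

For large $n$, every vertex of $P$ is within distance $2$ of every connector and of every other vertex of $P$. It is at distance exactly $2$ from every vertex of $Q$. A connector is at distance $3$ from the clusters other than its own, and different clusters are at distance $4$. So the diameter is $4$, and the sums of distances from a vertex $v$ are as follows.
\[
\begin{array}{l|l|l}
v&\text{to }P&\text{to }Q\\\hline
\text{in }P&(N-1)+(s+3)&2M\\
\text{in }Q_i,\ |Q_i|=s+1&2N&4(M-s-1)+2s\\
\text{in }Q_i,\ |Q_i|=s&2N&4(M-s)+2s-4\\
\text{connector of }Q_i&2N-c_i&3M-2|Q_i|
\end{array}
\]
The two entries in each row agree, so all vertices are balanced. With $S=N+M=n-2m-e$ we have $N-M=(S-2s-4)/3$, and \eqref{eq:balanced} gives
\[\delta\geq\frac{S-2s-4}{3\sqrt{nS}}=\frac13\Big(1-\frac{m+2s}{n}\Big)+O(1/n).\]
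Since $m+2s=\sqrt{8n/3}+O(1)$, the claim follows.
\end{proof}

We turn to the upper bound. For the rest of this section, $G$ has diameter $\Delta$, the number $n$ is large, and we assume that
\[\eps:=1-9\delta^2\leq 4/\sqrt n.\]
Note that $\eps>0$ by Lemma~\ref{lem:kernel}. We put $\gamma=n^{-1/4}$, so that $\eps\leq4\gamma^2$. All implied constants are absolute.

Let $x=3r$, so that $\|x\|^2=(1-\eps)n$ and $\inner x\one=(1-\eps)n/3$. Every $g\in3\one+\im D$ has $\Pi g=x$. Pythagoras' theorem therefore gives
\begin{equation}\label{eq:pyth}
\sum_{v\in V}(1-g_v^2)+\|g-x\|^2=\eps n.
\end{equation}
We apply this to the vectors $g^{uw}\in 3\one+\im D$ defined for $u,w\in V$ by
\begin{equation}\label{eq:g}
g^{uw}_v=3-\frac2\Delta\big(d(u,v)+d(w,v)\big).
\end{equation}
With $\eta(u,w)=1-d(u,w)/\Delta$, we have $-1\leq g_v^{uw}\leq1+2\eta(u,w)$. Call the pair $(u,w)$ \emph{diametral} if $\eta(u,w)=0$. Potentials of diametral pairs also appear in the proof of the Bonnet--Myers theorem in~\cite{stein}, and in \cite[Lemma 18]{dud}.

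Let $F=\{v:x_v<0\}$, $C=V\setminus F$ and $\chi=\one_C-\one_F$.

\begin{lemma}\label{lem:close}
We have $\|x-\chi\|^2\leq2\eps n$ and $|F|=n/3+O(\gamma n)$. For all $u,w\in V$,
\[\|g^{uw}-\chi\|_1\leq\big(4\eps+12\eta(u,w)\big)n.\]
\end{lemma}

\begin{proof}
First let $g$ come from a diametral pair, so that $|g_v|\leq1$. Then
\[|x_v-\chi_v|=\big||x_v|-1\big|\leq|x_v-g_v|+(1-|g_v|),\]
and $(1-|g_v|)^2\leq1-g_v^2$. So \eqref{eq:pyth} gives $\|x-\chi\|^2\leq2\eps n$. By Cauchy--Schwarz, $|C|-|F|=\inner x\one+O(\gamma n)$, which gives the size of $F$.

Now let $g=g^{uw}$ and $\eta=\eta(u,w)$ be arbitrary. Since $1-g_v^2\geq-8\eta$, equation \eqref{eq:pyth} gives $\|g-x\|^2\leq(\eps+8\eta)n$. Hence $\|g-\chi\|^2\leq(6\eps+16\eta)n$. Moreover,
\[|g_v-\chi_v|\leq1-\chi_vg_v+4\eta=\tfrac12(g_v-\chi_v)^2+\tfrac12(1-g_v^2)+4\eta.\]
Summing over $v$ and using \eqref{eq:pyth} once more finishes the proof.
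\end{proof}

\begin{lemma}\label{lem:stab}
Let $q,q'\in F$ and $p\in C$ be independent and uniformly distributed. Then
\[\E\big(\Delta-d(q,q')\big)=O(\eps\Delta),\qquad \E\big|d(p,q)-\Delta/2\big|=O(\eps\Delta).\]
\end{lemma}

\begin{proof}
For $v\in F$ we have $|g_v^{uw}-\chi_v|=2\eta(u,v)+2\eta(w,v)$. Lemma~\ref{lem:close}, applied to a fixed diametral pair $(u,w)$, gives $\E\,\eta(u,q)=O(\eps)$. Applied to the pair $(u,q)$, it then gives $\E\,\eta(q,q')=O(\eps)$. This is the first estimate.

Put $T(q,q')=d(p,q)+d(p,q')-\Delta$. Then $|g_p^{qq'}-\chi_p|=2|T(q,q')|/\Delta$, so a third application gives $\E|T(q,q')|=O(\eps\Delta)$. If $q''\in F$ is another independent uniform vertex, then
\[2d(p,q)-\Delta=T(q,q')+T(q,q'')-T(q',q''),\]
and the second estimate follows.
\end{proof}

\begin{lemma}\label{lem:bounded}
We have $\Delta=2R$ for an integer $R$ with $2\leq R=O(1)$.
\end{lemma}

\begin{proof}
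Suppose $\Delta\geq20$, and let $g$ come from a diametral pair. The vector $g$ changes by at most $4/\Delta$ along an edge. By Lemmas~\ref{lem:close} and~\ref{lem:stab} and Markov's inequality, there is a vertex $o\in C$ with $g_o\geq0.99$ and $\E|d(o,q)-\Delta/2|=O(\eps\Delta)$. For the same reasons, the set
\[F'=\{q\in F:\ g_q\leq-0.99,\ |d(o,q)-\Delta/2|\leq0.01\Delta\}\]
contains at least half of $F$.

Fix a breadth-first search tree rooted at $o$. There are at least $\Delta/5$ integers $j\in[\Delta/8,3\Delta/8]$. For each of them, let $Y_j$ be the set of ancestors at depth $j$ of vertices of $F'$. Every $z\in Y_j$ satisfies
\[0.99-4\cdot\tfrac38\leq g_z\leq-0.99+4\big(0.51-\tfrac18\big),\]
so $1-g_z^2\geq1/2$. By \eqref{eq:pyth}, $\sum_j|Y_j|\leq2\eps n$.

By Cauchy--Schwarz, independent uniform vertices $q,q'\in F$ have a common ancestor at depth $j$ with probability at least $1/(4|Y_j|)$. The quantity $d(o,q)+d(o,q')-d(q,q')$ is at least twice the number of such $j$, and its expectation is $O(\eps\Delta)$. Hence
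\[O(\eps\Delta)\geq\sum_j\frac1{2|Y_j|}\geq\frac{(\Delta/5)^2}{4\eps n},\]
and so $\Delta=O(\eps^2n)=O(1)$.

Lemma~\ref{lem:stab} now gives $\E|d(p,q)-\Delta/2|=O(\eps)$, so $\Delta$ is even. The case $\Delta=2$ is excluded by Theorem~\ref{thm:seven}, whose proof uses only \eqref{eq:dual} and Lemma~\ref{lem:kernel}.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\kappa=2$ if $R=2$, and $\kappa=1$ if $R\geq3$. Then
\[\eps\geq(1-O(\gamma))\cdot2\sqrt\kappa\,\Big(1-\frac1R\Big)^{3/2}\sqrt{\frac{32}{3n}}.\]
\end{proposition}

\begin{proof}
Distances are integers and $R=O(1)$. So Lemma~\ref{lem:stab} says that all but a proportion $O(\eps)$ of the pairs in $F\times F$ are diametral, and that all but a proportion $O(\eps)$ of the pairs in $C\times F$ are at distance $R$.

Let $\mu$ be the marginal of the uniform distribution on the diametral pairs in $F\times F$. Then $\mu_q\leq(1+O(\eps))/|F|$ for all $q\in F$. Let $g$ be the average of $g^{uw}$ over these pairs. It satisfies
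\[g=3\one-\tfrac2RD\mu,\qquad|g_v|\leq1,\qquad\|g-\chi\|_1\leq4\eps n,\]
and it changes by at most $2/R$ along an edge.

Call $v$ \emph{typical} if $|g_v-\chi_v|\leq\gamma$. All but $O(\gamma n)$ vertices are typical. For $q\in F$, let $S(q)$ be the set of typical $p\in C$ with $d(p,q)=R$. Let $F^*$ be the set of typical $q\in F$ with $|S(q)|\geq0.99|C|$. Then $|F\setminus F^*|=O(\gamma n)$, and so $\mu(F^*)=1-O(\gamma)$. For $1\leq j\leq R-1$ put
\[Z_j=\{z\in V:\ |g_z+1-2j/R|\leq\gamma\}.\]
The sets $F^*,Z_1,\dots,Z_{R-1}$ are disjoint.

We claim that each $q\in F^*$ has at least $\kappa$ vertices of $Z_j$ at distance $j$. Along a shortest path from $q$ to a vertex of $S(q)$, the vector $g$ rises from at most $-1+\gamma$ to at least $1-\gamma$ in $R$ steps, each of size at most $2/R$. So the vertex reached after $j$ steps lies in $Z_j$. This proves the claim for $R\geq3$.

Let $R=2$, and suppose that $q$ has only one neighbor $z$ in $Z_1$. Then $z$ is adjacent to all of $S(q)$, and therefore
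\[\sum_{p\in C}d(z,p)\leq1.03|C|\leq0.7n.\]
On the other hand,
\[\sum_{q'\in F}d(z,q')\geq(1-O(\eps))|F|(3-g_z)=(1-O(\gamma))n.\]
Thus $(D\chi)_z\leq-0.2n$. But $Dx=0$, so $|(D\chi)_z|\leq4\sqrt n\,\|\chi-x\|=O(\gamma n)$. This contradiction proves the claim.

By the claim, a subset of $F^*$ whose pairwise distances all exceed $2j$ has at most $|Z_j|/\kappa$ elements. The Motzkin--Straus theorem, applied to the graph on $F^*$ that joins vertices at distance greater than $2j$, gives
\[\sum_{\substack{q,q'\in F^*\\ d(q,q')\leq2j}}\mu_q\mu_{q'}\geq(1-O(\gamma))\frac{\kappa}{|Z_j|}.\]
Next, $1+g_q=\frac2R\sum_{q'}\mu_{q'}(2R-d(q,q'))$, and $2R-d(q,q')$ is at least twice the number of $j\in\{1,\dots,R-1\}$ with $d(q,q')\leq2j$. Since $1-g_q\geq2-\gamma$ on $F^*$, we obtain
\[\sum_{q\in F^*}(1-g_q^2)\geq(1-O(\gamma))\frac{2n}3\sum_{q\in F^*}\mu_q(1+g_q)\geq(1-O(\gamma))\frac{8\kappa n}{3R}\sum_{j=1}^{R-1}\frac1{|Z_j|}.\]
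On $Z_j$ we have $1-g_z^2\geq4j(R-j)/R^2-O(\gamma)$, and $j(R-j)\geq R-1$. So \eqref{eq:pyth} yields
\[\eps n\geq(1-O(\gamma))\sum_{j=1}^{R-1}\left(\frac{8\kappa n}{3R|Z_j|}+\frac{4(R-1)|Z_j|}{R^2}\right).\]
By the inequality of arithmetic and geometric means, each summand is at least $2\sqrt{32\kappa(R-1)n/(3R^3)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:kernel} gives $\delta<1/3$. Let $G$ maximize $\delta$ among connected graphs on $n$ vertices, with $n$ large. By Proposition~\ref{prop:lower},
\[\eps\leq\sqrt{32/(3n)}+O(1/n)\leq4/\sqrt n,\]
so Proposition~\ref{prop:upper} applies. The factor $2\sqrt\kappa(1-1/R)^{3/2}$ equals $1$ for $R=2$, and it is at least $2(2/3)^{3/2}>1.08$ for $R\geq3$. Hence $R=2$ and $\eps=\sqrt{32/(3n)}+O(n^{-3/4})$. The theorem follows from $\delta=\frac13\sqrt{1-\eps}=\frac13-\frac\eps6+O(\eps^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:diam}}

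The case $\Delta\geq4$ follows from Lemma~\ref{lem:kernel} and Proposition~\ref{prop:lower}. For $\Delta=2,3$ we prove matching upper and lower bounds.

\begin{lemma}
We have $\delta_2(n)\leq3-2\sqrt2+o(1)$, and $\delta_3(n)\leq3/13$ for $n\geq1000$.
\end{lemma}

\begin{proof}
We may assume $\delta\geq1/10$. Apply Lemma~\ref{lem:kernel} with $x=r$, and put $t=a/b$, $\mu=x^+/a$ and $\nu=x^-/b$. Then $\mu$ and $\nu$ are probability vectors, $D\nu=tD\mu$, and $\delta\leq(t-1)/(t+1)$. By \eqref{eq:dual}, $\|x^+\|^2\leq\delta^2n=a-b<a$. Distinct vertices are at distance at least $1$, so $W\geq a^2-\|x^+\|^2\geq a^2-a$. Therefore
\begin{equation}\label{eq:t}
\inner\nu{D\nu}\geq t^2(1-1/a),\qquad a>\delta^2n.
\end{equation}
If the diameter is at most $2$, this gives $t\leq\sqrt2+o(1)$, which proves the first bound.

Suppose that the diameter is at most $3$, that $n\geq1000$, and that $\delta>3/13$. Then $t>8/5$ and $a>50$, so \eqref{eq:t} gives $\inner\nu{D\nu}>5/2$. Let $\Gamma$ be the graph on the support of $\nu$ that joins vertices at distance $3$. Its adjacency matrix satisfies $\inner\nu{A_\Gamma\nu}>1/2$, so $\Gamma$ contains a triangle by the Motzkin--Straus theorem. Extend the triangle to a maximal clique $q_1,\dots,q_k$ of $\Gamma$.

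The neighborhoods of the $q_i$ in $G$ are disjoint, and $\mu_{q_i}=0$. Hence $\sum_i(D\mu)_{q_i}\geq2k-1$. By maximality, every vertex in the support of $\nu$ is within distance $2$ of some $q_i$. Hence $\sum_i(D\nu)_{q_i}\leq3k-1$. Since $k\geq3$, we get $t\leq(3k-1)/(2k-1)\leq8/5$, a contradiction.
\end{proof}

\begin{lemma}
We have $\delta_2(n)\geq3-2\sqrt2-o(1)$ and $\delta_3(n)\geq3/13-o(1)$.
\end{lemma}

\begin{proof}
For diameter $2$, fix integers $\alpha,\beta$ with $0<\beta<\alpha<\sqrt2\beta$, and let $k$ be large and even. Let $P$ consist of $\beta$ blocks of size $\alpha k$, and let $Q$ consist of $\beta$ blocks of size $\beta k$. Join block $i$ of $Q$ completely to blocks $i+1,\dots,i+2\beta-\alpha$ of $P$, with indices modulo $\beta$. On $P$ put the complement of a perfect matching, and on $Q$ put a regular graph of degree $(2\beta^2-\alpha^2)k-2$.

Each vertex of $Q$ is adjacent to more than half of $P$, so the diameter is $2$. For a vertex of $P$, the sums of distances to $P$ and to $Q$ both equal $\alpha\beta k$. For a vertex of $Q$, both equal $\alpha^2k$. A new vertex adjacent to all of $P$ and to $(2\beta-\alpha)\beta k$ vertices of $Q$ is balanced as well, and it changes no distance. Adding a bounded number of these, we reach every large $n$. By \eqref{eq:balanced}, $\liminf\delta_2(n)\geq(\alpha-\beta)/(\alpha+\beta)$. Now let $\alpha/\beta\to\sqrt2$.

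For diameter $3$, let $P=P_1\cup P_2\cup P_3$ with $|P_i|=8k+6$, and let $Q=Q_1\cup Q_2\cup Q_3$ with $|Q_i|=5k+4$. On $P$ put a complete graph, and delete a $(k+3)$-regular graph inside each $P_i$. Let $Q$ be independent, and join $Q_i$ completely to $P_i$.

For $i\neq j$, the set $Q_i$ is at distance $2$ from $P_j$ and at distance $3$ from $Q_j$. Both sums of distances equal $25k+20$ for a vertex of $P$, and both equal $40k+30$ for a vertex of $Q$. A new vertex adjacent to $6k+4$ vertices of each $P_i$ has both sums equal to $30k+24$, and it changes no distance. Adding at most $38$ such vertices, we reach every large $n$ with diameter $3$. By \eqref{eq:balanced}, $\delta_3(n)\geq(9k+6)/(39k+68)$, which tends to $3/13$.
\end{proof}

\section{Proof of Theorem~\ref{thm:seven}}

For $K_{1,1,1,4}$, the vector $(1,1,1,-\frac12,-\frac12,-\frac12,-\frac12)$ lies in $\ker D$, so $\delta\geq1/\sqrt{28}$ by \eqref{eq:dual}.

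Now let $G$ have diameter at most $2$ and $\delta>0$. Let $x$ be the multiple of $r$ with $\inner x\one=1$, so that $\delta^{-2}=n\|x\|^2$. We must show that $n\|x\|^2\geq28$, with equality only for $K_{1,1,1,4}$. By Lemma~\ref{lem:kernel}, we can write $b=1+\theta$ and $a=2+\theta$ with $\theta>0$.

Let $H$ be the complement of $G$ and $J$ the all-ones matrix, so that $D=J-I+A_H$. Put
\[A=\|x^+\|^2,\qquad B=\|x^-\|^2,\qquad X=\inner{x^+}{A_Hx^+}\geq0.\]
The three expressions for $W$ give $W=a^2-A+X$ and $ab\leq W\leq2b^2-2B$. Hence
\begin{equation}\label{eq:AB}
2B\leq b\theta,\qquad A\geq2-\theta^2+2B+X.
\end{equation}
Let $k$ and $l$ be the numbers of positive and negative entries of $x$. Then $k\geq a^2/A$, $l\geq b^2/B$ and $n\geq k+l$.

\smallskip
\emph{Case 1: $\theta\geq1$.} If $\theta>\sqrt2$, then $n\|x\|^2\geq(a+b)^2>28$. Otherwise \eqref{eq:AB} gives
\[\rho:=\frac AB\geq2+\frac{2(2-\theta^2)}{b\theta}=\frac{2a}{b\theta}\geq\frac ab.\]
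The function $a^2/\rho+b^2\rho$ is increasing for $\rho\geq a/b$. Therefore
\begin{align*}
n\|x\|^2&\geq\Big(\frac{a^2}A+\frac{b^2}B\Big)(A+B)=a^2+b^2+\frac{a^2}\rho+b^2\rho\\
&\geq a^2+b^2+ab\Big(\frac\theta2+\frac2\theta\Big)=\frac{\theta^3}2+\frac{7\theta^2}2+9\theta+11+\frac4\theta.
\end{align*}
The last expression is strictly increasing for $\theta\geq1$, and it equals $28$ at $\theta=1$.

Equality forces $\theta=1$, $B=1$, $A=3$ and $X=0$, and then $k=3$, $l=4$ and $n=7$. It also forces $ab=W=2b^2-2B$. So the positive vertices form a clique, the negative vertices form an independent set, and all edges between the two are present. That is, $G=K_{1,1,1,4}$.

\smallskip
\emph{Case 2: $\theta<1$ and $k\geq4$.} By \eqref{eq:AB}, $l\geq b^2/B\geq2+2/\theta$. So $j:=l-2$ satisfies $j\geq3$ and $2/j\leq\theta<1$. Again by \eqref{eq:AB},
\begin{equation}\label{eq:concave}
\|x\|^2\geq2-\theta^2+\frac{3(1+\theta)^2}{l}+X.
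\end{equation}
We drop $X$. What remains is concave in $\theta$, so it suffices to check $\theta=1$ and $\theta=2/j$. After multiplying by $l+4\leq n$, these endpoints give
\[16+l+\frac{48}l\qquad\text{and}\qquad15+2j+\frac{20}j+\frac{12}{j^2}.\]
The first exceeds $29$. The second equals $29$ for $j=3$, and it exceeds $28$ for $j\geq4$, because then $2j+20/j\geq13$.

\smallskip
\emph{Case 3: $\theta<1$ and $k\leq3$.} We show that $k=3$ and $X\geq\theta$. The equation $Dx=0$ reads
\[x_v=1+\sum_{u\sim_Hv}x_u\qquad(v\in V).\]
Let $x_v>0$. If $v$ has no negative neighbor in $H$, then $x_v\geq1$, and we call $v$ \emph{heavy}. If $v$ has a negative neighbor $u$ in $H$, then the equation at $u$ gives $x_u\geq1+x_v-(b+x_u)$. So $x_v<\theta$, and we call $v$ \emph{light}. Since $3\theta<a<3$, there are one or two heavy vertices. Two heavy vertices are not adjacent in $H$, since each weight would exceed the other.

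Let $\lambda$ be the total weight of the light vertices, and let $\sigma$ be the sum of $x_v-1$ over the heavy vertices. Then $\sigma$ is the sum, over the heavy--light edges of $H$, of the weight of the light end. In particular $X\geq2\sigma$.
\begin{itemize}
\item Suppose there are two heavy vertices. Then $\sigma+\lambda=\theta$ and $\lambda<\theta$, so $\sigma>0$. Hence there is a light vertex, and it is adjacent in $H$ to a heavy one. So $k=3$ and $\sigma\geq\lambda$, which gives $2\sigma\geq\theta$.
\item Suppose there is one heavy vertex. Then $\sigma+\lambda=1+\theta$ and $\sigma\leq\lambda$, so $\lambda>\theta$ and there are two light vertices. Thus $k=3$. As $\lambda<2\theta$, we have $\sigma>0$, so one of the light vertices is adjacent in $H$ to the heavy one. Hence $\lambda\leq\sigma+\theta$, which gives $2\sigma\geq1>\theta$.
\end{itemize}
The bounds on $j$ and \eqref{eq:concave} hold as in Case 2. We replace $X$ by $\theta$, multiply by $l+3\leq n$, and use concavity again. The endpoints give at least
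\[18+2l+\frac{36}l\qquad\text{and}\qquad15+2j+\frac{25}j,\]
and both exceed $29$. This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:entry}}

For the upper bound, let $g$ be the vector \eqref{eq:g} of a diametral pair. Then $|g_v|\leq1$ and $\Pi g=3r$. Since $2\Pi-I$ is an isometry,
\[|6r_v-g_v|\leq\|(2\Pi-I)g\|=\|g\|\leq\sqrt n\]
for every $v$. So $|r_v|\leq(\sqrt n+1)/6$, as claimed.

For the examples, we adapt the graph of Proposition~\ref{prop:lower} so that one vertex carries a large weight. Let $m\geq3$ be odd, and put
\[s=3m,\qquad M=ms,\qquad N_0=2s-2,\qquad N_1=2M-4s+4.\]
The graph has five classes of vertices $P_0,P_1,Q,Z,\{w\}$.
\begin{enumerate}
\item The sets $P_0$ and $P_1$ have sizes $N_0$ and $N_1$. On $P=P_0\cup P_1$ we put a complete graph, and delete a $5$-regular graph inside $P_0$ and an $(s+2)$-regular graph inside $P_1$. We split $P$ into two parts $K$ and $K'$, each containing half of $P_0$ and half of $P_1$.
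\item The set $Q$ is independent and consists of $m$ clusters $Q_i$ of size $s$.
\item The set $Z$ consists of $2m$ connectors $z_i,z_i'$. We join $z_i$ to $Q_i\cup K$, and $z_i'$ to $Q_i\cup K'$.
\item The vertex $w$ is joined to $P_1\cup Z$.
\end{enumerate}
There are $n=9m^2-4m+3$ vertices. Different clusters are at distance $4$, and a connector is at distance $3$ from the clusters other than its own. All remaining non-adjacent pairs are at distance $2$. So the sum of the distances from a vertex to a class depends only on the class of the vertex:
\[
\begin{array}{c|ccccc}
\text{from}\,\backslash\,\text{to}&P_0&P_1&Q&Z&w\\\hline
P_0&N_0+4&N_1&2M&3m&2\\
P_1&N_0&N_1+s+1&2M&3m&1\\
Q&2N_0&2N_1&4M-2s-2&6m-4&2\\
Z&3N_0/2&3N_1/2&3M-2s&4m-2&1\\
w&2N_0&N_1&2M&2m&0
\end{array}
\]
The space $U$ of vectors that are constant on each class is therefore invariant under $D$, and $D$ acts on $U$ by this matrix. Using $N_0+N_1=2M-2s+2$, one checks in each row that the vector $x\in U$ with values $(1,1,-1,0,s-3)$ lies in $\ker D$.

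We claim that $x$ spans $U\cap\ker D$. Let $y\in U\cap\ker D$. After subtracting a multiple of $x$, we may assume that $y$ has values $(y_0,y_1,0,y_Z,y_w)$. Put $\alpha=N_0y_0+N_1y_1$. Twice the fourth row minus the third gives $\alpha+2my_Z=0$, and the fifth row then gives $y_0=0$. The first and third rows become
\[my_Z+2y_w=0,\qquad(2m-4)y_Z+2y_w=0.\]
Since $m\neq4$, we get $y_Z=y_w=0$. Then $\alpha=0$, and so $y=0$.

As $D$ is symmetric and $\one\in U$, the vector $r$ is the projection of $\one$ onto $U\cap\ker D$. That is, $r=x\inner x\one/\|x\|^2$, and
\[(DD^\dagger\one)_w=1-\frac{(3m-3)(3m^2-3m-1)}{18m^2-24m+11}=-\frac m2+O(1)=-\frac{\sqrt n}6+O(1).\]
For $m=3$ the graph has $72$ vertices, and this entry equals $-1/101$. \qed

\end{document}
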